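# On Hiding the Regularity of Functions: A Probabilistic Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function drawn from the $k$-fold Wiener measure has exactly $k$ continuous derivatives. We ask whether it can look smoother on an uncountable set of points that may depend on the function. The answer changes between $k=3$ and $k=4$. For $k\le3$, almost every such function coincides with an *entire* function on a nonempty perfect set. For $k\ge4$, almost every such function agrees with each $C^{k+1}$ function only on a set with finitely many accumulation points. For $k\ge2$, an integral test decides which concave moduli of continuity of the $k$th derivative can be attained on a perfect set. For $k\ge4$, the best Hölder exponent is $1/2+3/(3k-5)$, and it is attained. Finally, for $k\ge1$ and large $n$, the degree can almost surely be read from any $\exp(C(\ln\ln n)^2)$ of the values on the grid of mesh $1/n$.

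## 1 Introduction

Gao and Wasilkowski [8] considered a function drawn from a $k$-fold Wiener measure with unknown $k\le r$. They showed that its values at $n$ equally spaced points determine $k$ with super exponentially small probability of failure; see [4] for other Gaussian processes. They also observed that the location of the points matters little. Such a function is equally rough everywhere, so a few nearby values already reveal its degree.

In these statements the points are fixed before the function is drawn. We reverse the order. *Is the degree of a typical function visible on every uncountable set, or can someone who knows the function select such a set on which it looks smoother?* A perfect set is a natural place to look, since differences of every order can be formed at arbitrarily small scales near each of its points.

The worst case version of this question is the Ulam–Zahorski problem, surveyed in [6]. Ulam asked whether every continuous function agrees with an analytic one on a perfect set, and Zahorski [11] showed that it need not. Agronsky, Bruckner, Laczkovich and Preiss [1] proved that every continuous function agrees with a $C^1$ function on a perfect set. Olevskii [10] proved that one can likewise pass from $C^1$ to $C^2$, and he constructed counterexamples to the passage from $C^k$ to $C^{k+1}$ for $k\ge2$. These results do not say how a typical function behaves.

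The closest probabilistic results concern nondifferentiable paths. Brownian motion vanishes on a perfect set of dimension $1/2$. Balka and Peres [3] showed that it is not Hölder continuous with exponent above $1/2$ on any set of larger Hausdorff dimension. Angel, Balka, Máthé and Peres [2] extended this to Minkowski dimension and to fractional Brownian motion. For $k\ge1$, level sets no longer supply perfect sets, and we know of no earlier answer to the question for these measures.

Our main result is a dichotomy. If $k\le3$, the degree can almost surely be hidden completely: the function equals an entire function on a perfect set. If $k\ge4$, almost surely not even one derivative can be gained on any uncountable set. Thus Ulam's question has a positive answer for typical functions of degrees 2 and 3, although in the worst case these degrees cannot be raised at all.

The threshold comes from a single exponent. We attach to each pair of points a standard normal vector, which must be small if a smoother function touches the path to order $k$ at both points. For $k\ge2$, some pair in a given window makes this vector smaller than $\eta$ with probability of order $\eta^{k-5/3}$. At scale $\ell$ there are about $1/\ell$ windows, and gaining one derivative requires $\eta\approx\sqrt\ell$. The two effects balance at $k=11/3$. Entire functions require different tolerances in different coordinates, and for them $k=3$ is critical: our estimate gives a constant contribution from each dyadic scale.

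The same estimates give an integral test for moduli of continuity when $k\ge2$. We also show that for $k\ge1$ the deceptive sets are very thin. Consequently, a divided difference algorithm finds the degree from a small, adversarially selected part of the grid.

## 2 Problem formulation and basic definitions

Let $B$ be a standard Brownian motion on $[0,\infty)$; see [9] for the properties used below. Let $f$ be the function on $[0,1]$ with
$$f^{(k)}=B,\qquad f(0)=\dots=f^{(k-1)}(0)=0 .$$
Its distribution is the $k$-fold Wiener measure $w_k$. Write $C^j=C^j[0,1]$. For $E\subseteq[0,1]$, the *degree of $f$ on $E$* is
$$\deg(f|E)=\sup\{j:\ f=g\text{ on }E\text{ for some }g\in C^j\}.$$
Clearly $\deg(f|E)\ge k$. Our problem is to decide whether, with probability one, equality holds for all uncountable $E$ simultaneously.

For $g\in C^k$, put
$$Z(f,g)=\{x\in[0,1]:f(x)=g(x)\}.$$
Call $x$ a *contact point* of $f$ and $g$ if $f^{(j)}(x)=g^{(j)}(x)$ for $0\le j\le k$. By Rolle's theorem, every accumulation point of $Z(f,g)$ is a contact point. As in [10], we work mainly with contact points.

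A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,1]$ with $\omega(0)=0$. We write $g\in C^{k,\omega}$, with constant $M$, if $g\in C^k$ and
$$|g^{(k)}(x)-g^{(k)}(y)|\le M\omega(|x-y|)\qquad\forall x,y\in[0,1].$$

Throughout, perfect sets are nonempty, intervals have positive length, and entire functions are real on the real line. The space of polynomials of degree at most $j$ is $\Pi_j$. For vectors, $|\cdot|$ is the maximum norm, and $\|\cdot\|_\infty$ is the supremum norm on $[0,1]$. The positive constants $c$ and $C$ depend only on $k$ and may change from line to line.

**Remark 1** Sets with finitely many accumulation points can hide the degree for every $k$. Fix $z_1,\dots,z_N\in(0,1)$, and let $g$ be a polynomial having contact with $f$ at these points. For $u>0$ we have $(f-g)(z_i+u)=X(u)+O(u^{k+1})$, where $X$ is a $k$-fold Wiener process. By scaling and Blumenthal's zero-one law, each of the inequalities $\pm X(u)>u^{k+1/2}$ almost surely holds for arbitrarily small $u$. Hence zeros of $f-g$ accumulate at every $z_i$.

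## 3 A two-point statistic

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. For $s<t$ and $\ell=t-s$, define
$$e_j^{s,t}(u)=\ell^{-1/2}L_j\Big(\frac{u-s}{\ell}\Big),\qquad \xi_j(s,t)=\int_s^te_j^{s,t}\,dB,\qquad \xi=(\xi_0,\dots,\xi_k).$$
Integrals of polynomials against continuous functions are defined by integration by parts, so $\xi$ is continuous in $(s,t)$.

The vector $\xi(s,t)$ is standard normal and depends only on the increments of $B$ in $[s,t]$. For $a\ge0$ and $\lambda>0$, the field $\xi(a+\lambda s,a+\lambda t)$ has the same distribution as the field $\xi(s,t)$.

Let $H_{s,t}f\in\Pi_{2k+1}$ be the Hermite interpolant having contact with $f$ at $s$ and $t$, and put
$$Q_{s,t}=(H_{s,t}f)^{(k+1)}\in\Pi_k .$$

**Lemma 1** *For $0\le s<t\le1$,*
$$Q_{s,t}=\sum_{j=0}^k\xi_j(s,t)\,e_j^{s,t}.\tag{1}$$
*If $g\in C^{k,\omega}$ with constant $M$ has contact with $f$ at $s$ and $t$, then*
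$$|\xi(s,t)|\le CM\,\omega(\ell)/\sqrt\ell .\tag{2}$$

**Proof:** Suppose $g\in C^k$ has contact with $f$ at $s$ and $t$. Repeated integration by parts gives $\int_s^tp\,d(f-g)^{(k)}=0$ for all $p\in\Pi_k$. Hence $\xi_j(s,t)=\int_s^te_j^{s,t}\,dg^{(k)}$. The choice $g=H_{s,t}f$ gives (1).

For (2), replace $g^{(k)}$ by $g^{(k)}-g^{(k)}(s)$ and integrate by parts once. On $[s,t]$ we have $|e_j^{s,t}|\le C\ell^{-1/2}$ and $|(e_j^{s,t})'|\le C\ell^{-3/2}$, which gives the bound. □

## 4 Estimating $Z(f,g)$

### 4.1 Estimating the probability that $\xi$ is small

In this subsection $k\ge2$ and $W=[0,1]\times[2,5]$.

**Proposition 1** *For every $\eta>0$,*
$$\mathrm{Prob}\big(\exists (s,t)\in W:\ |\xi(s,t)|\le\eta\big)\le C\eta^{k-5/3}.$$

**Proof:** We may assume $\eta\le1$. Put $\varepsilon=1/\lceil\eta^{-2/3}\rceil$ and cut $W$ into $3\varepsilon^{-2}\le12\eta^{-4/3}$ squares
$$[s_0-\varepsilon,s_0]\times[t_0,t_0+\varepsilon].$$
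Fix one square. Let $\varepsilon^{1/2}R$ be the sum of the oscillations of $B$ over $[s_0-\varepsilon,s_0]$ and $[t_0,t_0+\varepsilon]$. The distribution of $R$ does not depend on $\varepsilon$ and has all moments.

Choose a basis $p_0,\dots,p_k$ of $\Pi_k$, orthonormal in $L_2[s_0,t_0]$, such that $p_2,\dots,p_k$ vanish at both $s_0$ and $t_0$. Since $[1,2]\subseteq[s_0,t_0]$, these polynomials and their derivatives are bounded by $C$ on $[0,5]$. The variables
$$G_j=\int_{s_0}^{t_0}p_j\,dB$$
are independent, standard normal, and independent of $R$.

Suppose that $|\xi(s,t)|\le\eta$ at some point of the square. Expanding $p_j$ in the basis $e_i^{s,t}$ gives $|\int_s^tp_j\,dB|\le C\eta$. By integration by parts, the contributions of $[s,s_0]$ and $[t_0,t]$ to this integral are at most $C\varepsilon^{1/2}R$. For $j\ge2$ they are at most $C\varepsilon^{3/2}R$, since then $|p_j|\le C\varepsilon$ on both intervals. Therefore
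$$|G_0|,|G_1|\le C(1+R)\eta^{1/3},\qquad |G_2|,\dots,|G_k|\le C(1+R)\eta .$$
Conditioning on $R$, we see that this has probability at most $C\eta^{2/3}\eta^{k-1}$. Summation over the squares finishes the proof. □

For the lower bound we allow different tolerances in different coordinates. Given $\vec\eta=(\eta_0,\dots,\eta_k)\in(0,1]^{k+1}$, put
$$\rho(\vec\eta)=\eta_{k-2}^{1/3}\prod_{j=0}^{k-3}\eta_j .$$
If all $\eta_j$ equal $\eta$, then $\rho(\vec\eta)=\eta^{k-5/3}$.

For a continuous nonrandom function $\gamma:W\to[-1,1]^{k+1}$, define
$$A(s,t)=\{|\xi_j(s,t)-\gamma_j(s,t)|\le\eta_j\text{ for }0\le j\le k\},\qquad V=\iint_W\mathbf 1_{A(s,t)}\,ds\,dt .$$
Since $\xi(s,t)$ is standard normal,
$$c\prod_{j=0}^k\eta_j\le\mathrm{Prob}(A(s,t))\le C\prod_{j=0}^k\eta_j .\tag{3}$$

**Proposition 2** *For all such $\vec\eta$ and $\gamma$,*
$$\mathbb EV^2\le C\,(\mathbb EV)^2/\rho(\vec\eta).$$

The proof rests on a bound for conditional variances.

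**Lemma 2** *Let $(s,t),(s',t')\in W$, $a=|s-s'|$ and $b=|t-t'|$. For $v\in\mathbb R^{k+1}$ and $P=\sum_jv_jL_j$,*
$$\mathrm{Var}\Big(\sum_jv_j\xi_j(s',t')\,\Big|\,\xi(s,t)\Big)\ge c\big(aP(0)^2+a^3P'(0)^2+bP(1)^2+b^3P'(1)^2\big).$$

**Proof:** Let $p=\sum_jv_je_j^{s',t'}$. The conditional variance equals $\|F\|_{L_2}^2$, where
$$F=p\mathbf 1_{[s',t']}-q\mathbf 1_{[s,t]}$$
for some $q\in\Pi_k$. Since $F=p-q$ on $[1,2]$, equivalence of norms on $\Pi_k$ gives $\|p-q\|_{L_2[0,5]}\le C\|F\|_{L_2}$.

Let $D$ be the symmetric difference of $[s,t]$ and $[s',t']$. At each point of $D$ either $F=p$ or $F=-q$, so $|p|\le|F|+|p-q|$ there. Hence $\|p\|_{L_2(D)}\le C\|F\|_{L_2}$.

One part of $D$ is an interval of length $a$ with endpoint $s'$. By scaling and equivalence of norms, the integral of $p^2$ over it is at least $c(a\,p(s')^2+a^3p'(s')^2)$. The other part gives the same bound with $b$ and $t'$. The lemma follows because $1\le t'-s'\le5$. □

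**Proof of Proposition 2:** We have $L_j(0)=(-1)^jL_j(1)\ne0$. Thus $P\mapsto(P(0),P(1))$ is invertible on the span of $L_{k-1},L_k$.

On the span of $L_{k-2},L_{k-1},L_k$, this map has a one-dimensional kernel. The kernel is spanned by $\int_0^xL_{k-1}$, which is a linear combination of $L_k$ and $L_{k-2}$. Its derivative vanishes at neither endpoint. So both
$$P\mapsto(P(0),P(1),P'(0))\qquad\text{and}\qquad P\mapsto(P(0),P(1),P'(1))$$
are invertible on this three-dimensional space.

Condition on $\xi(s,t)$ and apply Lemma 2. The conditional covariance matrix of the last two coordinates of $\xi(s',t')$ has determinant at least $c\,ab$. That of the last three has determinant at least $c\,ab\max\{a,b\}^3$. Bounding the corresponding Gaussian densities by their maxima, we obtain for $a,b>0$
$$\mathrm{Prob}\big(A(s',t')\mid\xi(s,t)\big)\le C\,\frac{\eta_{k-1}\eta_k}{\sqrt{ab}}\,\min\Big\{1,\frac{\eta_{k-2}}{\max\{a,b\}^{3/2}}\Big\}.$$
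Moreover,
$$\int_0^\infty\!\!\int_0^\infty\min\Big\{1,\frac{\eta}{\max\{a,b\}^{3/2}}\Big\}\frac{da\,db}{\sqrt{ab}}=4\int_0^\infty\min\{1,\eta u^{-3/2}\}\,du=12\eta^{2/3}.$$
Hence $\mathbb EV^2\le C\eta_{k-2}^{2/3}\eta_{k-1}\eta_k\,\mathbb EV$. By (3), this is the required bound. □

We now combine all locations and scales. For $q\in\Pi_k$, put $\gamma_j^q(s,t)=\int_s^te_j^{s,t}(u)\,q(u)\,du$.

**Proposition 3** *Let $q\in\Pi_k$, and let $\vec\eta^{\,(m)}\in(0,1]^{k+1}$ satisfy*
$$\sum_{m\ge1}2^m\rho(\vec\eta^{\,(m)})=\infty .$$
*Then, with probability one, every interval $I\subseteq[0,1]$ contains points $s<t$ such that, for some $m$,*
$$2^{-m}\le t-s\le5\cdot2^{-m}\quad\text{and}\quad|\xi_j(s,t)-\gamma^q_j(s,t)|\le\eta_j^{(m)}\quad(0\le j\le k).\tag{4}$$

**Proof:** Fix $I$. We use only large $m$, so that $|\gamma_j^q(s,t)|\le\sqrt{t-s}\,\|q\|_\infty\le1$ for all pairs considered.

Choose $N_m\ge2^m|I|/10$ nonoverlapping subintervals of $I$ of length $5\cdot2^{-m}$. Rescale each to $[0,5]$, and form the variable $V$ with tolerances $\vec\eta^{\,(m)}$ and the center given by $\gamma^q$. Let $Y_m$ be the average of these $N_m$ independent variables $V/\mathbb EV$. With $\tau_m=N_m\rho(\vec\eta^{\,(m)})$, Proposition 2 gives
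$$\mathbb EY_m=1,\qquad\mathbb EY_m^2\le1+C/\tau_m .$$

If $(s,t)$ and $(s',t')$ belong to scales $m$ and $m'$, then
$$|\mathbb E\,\xi_i(s,t)\xi_j(s',t')|\le C2^{-|m-m'|/2}.$$
So there is an integer $d=d(k)\ge1$ such that, for $|m-m'|\ge d$, the joint covariance matrix of the two vectors is at least half the identity. Their joint density is then at most $C$. By (3), the corresponding events satisfy $\mathrm{Prob}(A\cap A')\le C\,\mathrm{Prob}(A)\,\mathrm{Prob}(A')$. Integration gives $\mathbb EY_mY_{m'}\le C$.

Since $\sum\tau_m=\infty$, some residue class modulo $d$ contains a finite set of large indices $m$ with $T=\sum\tau_m\ge1$. Summing over this set, let $Y=\sum\tau_mY_m$. Then
$$\mathbb EY=T,\qquad\mathbb EY^2\le C(T^2+T)\le 2CT^2 .$$
By the Cauchy–Schwarz inequality, $\mathrm{Prob}(Y>0)\ge c$. Thus $I$ contains a pair satisfying (4) with probability at least $c$, and $c$ does not depend on $I$.

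Now divide $I$ into $n$ equal parts. The corresponding events are independent, so $I$ contains no such pair with probability at most $(1-c)^n$. Let $n\to\infty$, and then let $I$ range over the intervals with rational endpoints. □

### 4.2 Constructing $g$

The two propositions of this subsection are deterministic.

**Proposition 4** *Suppose that, for every interval $I\subseteq[0,1]$, the set $\{Q_{s,t}:s,t\in I,\ s<t\}$ is dense in $\Pi_k$. Then for every $h\in(0,1)$, the function $f$ coincides with an entire function on a perfect set that meets every subinterval of $[0,1]$ of length $h$.*

The construction repeatedly splits each contact point in two.

**Lemma 3** *Under the assumption of Proposition 4, let a polynomial $g$ have contact with $f$ at distinct points $z_1,\dots,z_N\in(0,1)$. Then there are polynomials $p_\nu\to0$ in $\Pi_{N(2k+2)-1}$ and points $s_i^\nu<t_i^\nu$, both tending to $z_i$, such that $g+p_\nu$ has contact with $f$ at all $s_i^\nu$ and $t_i^\nu$.*

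**Proof:** Let $T_i$ be the Taylor polynomial of $g$ at $z_i$ of degree $2k+1$. By assumption, we can choose $s_i^\nu<t_i^\nu$ tending to $z_i$ with
$$Q_{s_i^\nu,t_i^\nu}\to T_i^{(k+1)} .$$
Write $H_i^\nu$ for Hermite interpolation at this pair. For $j\le k$,
$$(H_i^\nu f)^{(j)}(s_i^\nu)=f^{(j)}(s_i^\nu)\to f^{(j)}(z_i)=T_i^{(j)}(z_i).$$
The two limits together give $H_i^\nu f\to T_i$.

On the other hand, $H_i^\nu g$ is the remainder of $g$ on division by
$$\Omega_i^\nu(x)=(x-s_i^\nu)^{k+1}(x-t_i^\nu)^{k+1}.$$
The remainder depends continuously on the monic divisor, and $\Omega_i^\nu\to(x-z_i)^{2k+2}$. Therefore $H_i^\nu g\to T_i$, and so $H_i^\nu(f-g)\to0$.

Consider the linear maps
$$\Pi_{N(2k+2)-1}\to(\Pi_{2k+1})^N,\qquad p\mapsto(p\bmod\Omega_i^\nu)_{i=1}^N .$$
They converge to the map with divisors $(x-z_i)^{2k+2}$, which is invertible by the Chinese remainder theorem. For large $\nu$ they therefore have uniformly bounded inverses. Let $p_\nu$ be the preimage of $(H_i^\nu(f-g))_{i=1}^N$. Then $p_\nu\to0$ and $g+p_\nu\equiv H_i^\nu f\pmod{\Omega_i^\nu}$ for each $i$, as required. □

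**Proof of Proposition 4:** Choose a finite family $\mathcal I_0$ of disjoint closed intervals in $(0,1)$ such that every subinterval of $[0,1]$ of length $h$ contains one of them. Let $g_0$ be a polynomial having contact with $f$ at their midpoints.

Suppose that the polynomial $g_n$ has a contact point in the interior of each member of $\mathcal I_n$. Lemma 3 gives a polynomial $g_{n+1}$ with two contact points in the interior of each member, and with
$$|g_{n+1}(z)-g_n(z)|\le2^{-n}\qquad\text{for complex }|z|\le n+1 .$$
Surround these points by disjoint closed intervals of length at most $2^{-n}$, each inside its parent. These intervals form $\mathcal I_{n+1}$.

The polynomials $g_n$ converge locally uniformly to an entire function $g$. The set $E=\bigcap_n\bigcup\mathcal I_n$ is perfect and meets each member of $\mathcal I_0$. Every $x\in E$ is a limit of points $x_n$ with $f(x_n)=g_n(x_n)$. Hence $f(x)=g(x)$. □

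The next construction is a version of Whitney's extension argument.

**Proposition 5** *Let $k\ge1$ and let $\omega$ be a modulus. Suppose that every interval in $[0,1]$ contains points $s<t$ with*
$$|\xi(s,t)|<\omega(t-s)/\sqrt{t-s}.\tag{5}$$
*Then $f$ coincides with some $g\in C^{k,\omega}$ on a perfect set.*

**Proof:** Condition (5) is open. Hence every closed interval $I$ contains disjoint closed intervals $I'<I''$, of length at most $|I|/2$, such that (5) holds on $I'\times I''$. Iteration gives a perfect set $E$. Any two of its points are separated at some step, so (5) holds for all $s<t$ in $E$.

Put $G=B$ on $E$, and put $G=(H_{s,t}f)^{(k)}$ on each gap $(s,t)$ of $E$. Extend $G$ by constants to the left of $x_0=\min E$ and to the right of $\max E$.

For $s<t$ in $E$, the zeroth coordinate of (5) gives $|G(t)-G(s)|\le\omega(t-s)$. On a gap of length $\ell$, (1) and (5) give $|G'|\le C\omega(\ell)/\ell$. By concavity, $|G(x)-G(y)|\le C\omega(|x-y|)$ for $x,y$ in the closure of one gap. For arbitrary $x<y$, we obtain the same bound, with a larger $C$, by inserting the first and last points of $E\cap[x,y]$, if there are any.

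Let $g$ satisfy $g^{(k)}=G$ and have contact with $f$ at $x_0$. Then $g\in C^{k,\omega}$. For $x\in E$, Taylor's formula gives
$$f(x)-g(x)=\sum_{(s,t)}\int_s^t\frac{(x-u)^{k-1}}{(k-1)!}\,(f-H_{s,t}f)^{(k)}(u)\,du,$$
where the sum is over the gaps in $[x_0,x]$. Each term vanishes by integration by parts. □

### 4.3 Counting points of $Z(f,g)$

The scheme of this subsection follows [2]: an exponential tail bound for the number of visits is followed by a recursion over scales. Here straight lines take the place of levels.

**Proposition 6** *Let $k\ge1$. For $w_k$-almost every $f$ there is $K(f)<\infty$ with the following property. Let $n\ge16$, $M\ge1$, and let $g\in C^k$ have a $k$th derivative that is Lipschitz with constant $M$. Then every subset of $Z(f,g)$ with mutual distances at least $1/n$ has at most*
$$K(f)\,M^{10}\exp\big(C(\ln\ln n)^2\big)$$
*points.*

Call the intervals $[i/n,(i+1)/n]$, $0\le i<n$, the *$n$-cells*.

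**Lemma 4** *Let $k=1$. With probability one, the following holds for all large $n$. For every $P\in\Pi_1$ with coefficients in $[-n,n]$, at most $(\ln n)^3$ of the $n$-cells contain a point where $|f-P|\le n^{-3/2}$.*

**Proof:** Fix $P$ and put
$$U_i=n^{3/2}(f-P)(i/n),\qquad V_i=n^{1/2}(f-P)'(i/n).$$
The pairs $(U_i,V_i)$ form a homogeneous Markov chain. Started at $(u,v)$, the chain is at $(u+vi+X_i,\ v+Y_i)$ after $i$ steps. Here $(X_i,Y_i)$ is centered Gaussian with
$$\mathrm{Var}\,X_i=i^3/3,\qquad\mathrm{Var}\,Y_i=i,\qquad\mathrm{Var}(X_i\mid Y_i)=i^3/12 .$$

Call $i$ *close* if $|U_i|\le|V_i|+\ln n$. A close index $i\ge1$ satisfies
$$|u+vi+X_i|\le2|v|\qquad\text{or}\qquad|u+vi+X_i|\le2(|Y_i|+\ln n).$$
The second event has probability at most $C(\sqrt i+\ln n)\,i^{-3/2}$.

For the first event we may assume $v\ne0$. Each real number belongs to at most five of the intervals of radius $2|v|$ centered at $-u-vi$. For $2^j\le i<2^{j+1}$, the density of $X_i$ is at most $2^{3/2}$ times that of $X_{2^{j+1}}$. So the probabilities of the first event sum to at most $C$ over each such block.

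Thus the expected number of close indices $i\le n$ is at most $C_1\ln n$, for every starting point. By Markov's inequality and the strong Markov property, there are at least $j\lceil2C_1\ln n\rceil$ close indices with probability at most $2^{-j}$.

Take $j=\lceil9\log_2n\rceil$, and apply this to the $O(n^6)$ lines with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. By the Borel–Cantelli lemma, for large $n$ each of these lines has at most $(\ln n)^3$ close indices.

A general $P$ is within $n^{-2}$ of one such line $P_0$ on $[0,1]$. By Lévy's modulus of continuity, for large $n$ the oscillation of $B$ on every $n$-cell is at most $2\sqrt{(\ln n)/n}$. If $|f-P|\le n^{-3/2}$ somewhere in the $i$th cell, then the chain of $P_0$ satisfies
$$|U_i|\le|V_i|+2+2\sqrt{\ln n}.$$
For large $n$, this makes $i$ close for $P_0$. □

**Proof of Proposition 6:** Suppose that a differentiable function has $N$ zeros with mutual distances at least $1/n$. Applying Rolle's theorem in every second gap gives at least $(N-1)/2$ zeros of its derivative with the same separation. So it suffices to treat $k=1$.

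We may assume that $Z(f,g)$ has at least two points. Then $g'=B$ somewhere, and all tangent lines of $g$ have coefficients bounded by $3\|B\|_\infty+2M$.

Let $\nu(n)$ be the number of $n$-cells meeting $Z(f,g)$. Let $n\ge n_0M^{10}$, where $n_0=n_0(f)$ is sufficiently large, and put $n'=\lceil n^{4/5}\rceil\le n^{9/10}$. On each $n'$-cell, $g$ is within $Mn^{-8/5}\le n^{-3/2}$ of a tangent line, whose coefficients lie in $[-n,n]$. Lemma 4 gives
$$\nu(n)\le(\ln n)^3\,\nu(n').$$
After at most $C\ln\ln n$ iterations the argument falls below $n_0M^{10}$, where we use $\nu(n)\le n$. Finally, an $n$-cell contains at most two points of the separated set. □

### 4.4 Main Results

**Theorem 1** *Let $k\ge2$, let $\omega$ be a modulus, and put*
$$J_k(\omega)=\int_0^1\Big(\frac{\omega(\ell)}{\sqrt\ell}\Big)^{k-5/3}\frac{d\ell}{\ell^2}.$$

*(a) If $J_k(\omega)<\infty$, then for $w_k$-almost every $f$, every $g\in C^{k,\omega}$ has only finitely many contact points with $f$.*

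*(b) If $J_k(\omega)=\infty$, then $w_k$-almost every $f$ coincides with some $g\in C^{k,\omega}$ on a perfect set.*

**Proof:** Put $\theta_m=2^{m/2}\omega(2^{-m})$. By monotonicity and concavity of $\omega$, the integral converges if and only if $\sum_m2^m\theta_m^{k-5/3}$ does.

(a) Fix a positive integer $M$. Suppose that some $g$ with constant $M$ has contact points $s<t$ with $2\cdot2^{-m}\le t-s\le4\cdot2^{-m}$. Then $|\xi(s,t)|\le CM\theta_m$ by (2). Moreover, $(s,t)$ lies in one of the windows $2^{-m}((i,i)+W)$, $0\le i<2^m$. By Proposition 1 and scaling, such a pair exists with probability at most
$$C2^m(M\theta_m)^{k-5/3}.$$
By the Borel–Cantelli lemma, almost surely there is $\delta(f,M)>0$ such that the contact points of every such $g$ are at least $\delta(f,M)$ apart. Now let $M$ range over the positive integers.

(b) Apply Proposition 3 with $q=0$ and $\eta_j^{(m)}=\min\{1,\theta_m/3\}$ for all $j$. The series in that proposition diverges. A pair satisfying (4) also satisfies (5), because $\omega(t-s)/\sqrt{t-s}\ge\theta_m/\sqrt5$. Proposition 5 gives $g$. □

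In particular, let $k\ge2$ and $\omega(\ell)=\ell^\beta$ with $0<\beta\le1$. Then case (b) occurs exactly when
$$\beta\le\frac12+\frac3{3k-5}.\tag{6}$$
For $k=4$, the best exponent is $13/14$.

**Theorem 2**

*(a) Let $0\le k\le3$. For $w_k$-almost every $f$ and every $h\in(0,1)$, there are an entire function $g$ and a perfect set $E$, meeting every subinterval of $[0,1]$ of length $h$, such that $f=g$ on $E$. In particular, $\deg(f|E)=\infty$.*

*(b) Let $k\ge4$. For $w_k$-almost every $f$, we have $\deg(f|E)=k$ simultaneously for all $E\subseteq[0,1]$ with infinitely many accumulation points, and hence for all uncountable $E$.*

**Proof:** (a) First let $k=3$. Fix $q\in\Pi_3$ and $\delta\in(0,1)$, and put $\eta_j^{(m)}=\delta\,2^{-m(j+1/2)}$. Then
$$2^m\rho(\vec\eta^{\,(m)})=2^m\cdot\delta2^{-m/2}\cdot\big(\delta2^{-3m/2}\big)^{1/3}=\delta^{4/3},$$
so Proposition 3 applies.

Since $L_j$ has degree $j$, we have $\|e_j^{s,t}\|_\infty\le C(t-s)^{-j-1/2}$, where the norm is taken over all of $[0,1]$. By (1), a pair satisfying (4) therefore has
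$$\|Q_{s,t}-q\|_\infty=\Big\|\sum_{j=0}^3\big(\xi_j(s,t)-\gamma_j^q(s,t)\big)e_j^{s,t}\Big\|_\infty\le C\delta .$$
Let $\delta$ and the coefficients of $q$ range over the rationals. It follows that the assumption of Proposition 4 holds almost surely, which proves the case $k=3$.

Every point of the perfect set $E$ is a contact point. So for $k<3$, the derivatives of order $3-k$ of the two functions also agree on $E$. The first of these derivatives has distribution $w_k$, and the second is entire.

(b) For $k\ge4$, inequality (6) fails at $\beta=1$. By Theorem 1(a), every $g\in C^{k+1}$ has finitely many contact points with $f$. Hence $Z(f,g)$ has finitely many accumulation points. □

By Remark 1, the condition on $E$ in (b) cannot be replaced by any fixed finite number of accumulation points.

We finally return to finitely many function values. Let $r\ge1$ be a bound on the degree, and let $S\subseteq\{0,1/n,\dots,1\}$. Define $\psi_n(f|S)$ as the largest $j\in\{0,\dots,r\}$ such that all divided differences of $f$ of orders $1,\dots,j$, at consecutive points of $S$, have absolute value at most $\ln n$.

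**Theorem 3** *Let $1\le k\le r$. There is $C=C(k)$ such that, for $w_k$-almost every $f$ and all $n\ge n_1(f)$,*
$$\psi_n(f|S)=k\qquad\text{for every }S\text{ with }\#S\ge\exp\big(C(\ln\ln n)^2\big).$$

**Proof:** The divided differences of orders at most $k$ are bounded independently of $n$ and $S$, since $f\in C^k$. So $\psi_n(f|S)\ge k$ for large $n$.

We use Favard's theorem [7] (see also [5]). It states that data whose consecutive divided differences of order $k+1$ are bounded by $A$ have an interpolant $g$ whose $k$th derivative is Lipschitz with constant $CA$, where $C$ depends only on $k$.

If $\psi_n(f|S)>k$, this applies with $A=\ln n$. Proposition 6 then gives
$$\#S\le K(f)(C\ln n)^{10}\exp\big(C(\ln\ln n)^2\big).$$
For large $n$ this contradicts the assumption on $S$, provided the constant in the theorem exceeds that in Proposition 6. □

Thus degrees 1, 2 and 3 can be hidden on a perfect set, but on only $n^{o(1)}$ points of the grid. From degree 4 on, no uncountable set hides the degree.

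## References

[1] S. Agronsky, A. M. Bruckner, M. Laczkovich, and D. Preiss, "Convexity conditions and intersections with smooth functions," *Trans. Amer. Math. Soc.* **289** (1985) 659-677.

[2] O. Angel, R. Balka, A. Máthé, and Y. Peres, "Restrictions of Hölder continuous functions," *Trans. Amer. Math. Soc.* **370** (2018); arXiv:1504.04789.

[3] R. Balka and Y. Peres, "Restrictions of Brownian motion," *C. R. Math. Acad. Sci. Paris* **352** (2014); arXiv:1406.2789.

[4] D. Blanke and C. Vial, "Global smoothness estimation of a Gaussian process from regular sequence designs," arXiv:1211.2763, 2012.

[5] C. de Boor, "How small can one make the derivatives of an interpolating function?" *Journal of Approximation Theory* **13** (1975) 105-116.

[6] K. C. Ciesielski and J. B. Seoane-Sepúlveda, "Differentiability versus continuity: restriction and extension theorems and monstrous examples," *Bull. Amer. Math. Soc.* **56** (2019) 211-260.

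[7] J. Favard, "Sur l'interpolation," *J. Math. Pures Appl.* **19** (1940) 281-306.

[8] F. Gao and G. W. Wasilkowski, "On detecting regularity of functions: a probabilistic analysis," *Journal of Complexity* **9** (1993) 373-386; Technical Report 91-28, University of British Columbia, 1991.

[9] P. Mörters and Y. Peres, *Brownian Motion*, Cambridge University Press, Cambridge, 2010.

[10] A. Olevskii, "Ulam-Zahorski problem on free interpolation by smooth functions," *Trans. Amer. Math. Soc.* **342** (1994) 713-727.

[11] Z. Zahorski, "Sur l'ensemble des points singuliers d'une fonction d'une variable réelle admettant les dérivées de tous les ordres," *Fund. Math.* **34** (1947) 183-245.
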